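# An elementary computation of the annealed complexity of the saddles in the p-spin spherical model.

Claude

*Autonomous unpublished manuscript*

**Abstract.**

For the rotation invariant Gaussian $p$-spin spherical model with $p\ge2$, we give a short proof of the formula of Cavagna, Giardina and Parisi for the annealed complexity of the stationary points with a fixed number $k$ of unstable directions, at every energy up to and including the threshold. Two elementary inequalities for the determinant of a Gaussian matrix replace the large deviation theory of the known proof. They hold at finite $N$, and also give the leading exponential suppression of the mean number of saddles for $k=o(N)$.

## 1. Introduction.

The states of a mean field spin glass are described by the minima of the TAP free energy [1]. The TAP equations, however, are solved by the saddles too, and a count of their solutions becomes a count of states only when the two kinds have been separated. In the $p$-spin spherical model the angular part of these equations is the stationarity condition of the Hamiltonian on the sphere [2]. The problem is then to count the stationary points of a random polynomial according to their energy density $E$ and their *index* $k$, the number of unstable directions.

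Crisanti and Sommers [3] computed the complexity without resolving the index. Cavagna, Giardina and Parisi [4] found by a replica argument that each index has its own annealed complexity, $\Sigma_k=\Sigma_0-k\Delta$, where $\Delta$ is positive below a threshold energy $E_{th}$ and vanishes at $E_{th}$. Minima therefore dominate at any fixed $E<E_{th}$. This explains why one may omit the modulus of the Hessian determinant in the count.

The formula was proved by Auffinger, Ben Arous and Černý [5]. As in the work of Fyodorov [6] and of Fyodorov and Williams [7], the Kac-Rice formula reduces the question to the Gaussian Orthogonal Ensemble (GOE). The main step of [5] is then a large deviation principle for the $k$-th largest eigenvalue. It extends that of [8] and rests on the large deviation principle, at speed $N^2$, for the whole empirical spectrum [9]. Determinants can also be estimated by combining concentration of measure with convergence to the semicircle law, as in [10], but fixing the index requires in addition a control of the extreme eigenvalues. A third route is the exact Hermite expansion of the GOE one point function, used in section 7 of [5] and recently, at finite $N$, in [11]. It treats the total count, and through it the minima, but does not separate the saddles of a given index.

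Here we give a proof that uses no limit theorem on random matrices, not even the semicircle law. Once the $k$ unstable eigenvalues are singled out, what remains is the average of a product of $k+1$ determinants. We bound it from below by expanding a determinant along its last row and column. We bound it from above by a change of scale around the most probable configuration of the eigenvalues. The two bounds match. The results we quote are the Kac-Rice formula, the joint density of the GOE eigenvalues, Stirling's formula and the textbook properties of Hermite polynomials.

Like the computation in [4], ours is annealed. The agreement between typical and mean numbers is a separate question, studied by second moments in [12, 13], and we do not address it.

## 2. The model and its complexities.

Fix an integer $p\ge 2$. On the sphere $\sigma\cdot\sigma=N$ let

$$
H(\sigma)=-\frac{1}{\sqrt{2N^{p-1}}}\sum_{i_1,\dots,i_p=1}^N g_{i_1\dots i_p}\,\sigma_{i_1}\cdots\sigma_{i_p},
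\qquad
\overline{H(\sigma)H(\sigma')}=\frac N2\Big(\frac{\sigma\cdot\sigma'}{N}\Big)^p,
\tag{2.1}
$$

where the $g$'s are independent standard Gaussian variables and the bar denotes the average. As in [5], we keep the terms with coinciding indices. They are not written in [4], but with them the rotation invariant covariance used in the averages of [4] is exact.

The angular TAP equations are $\nabla H=pE\sigma$, with $E=H(\sigma)/N$. The index of a solution is the number of negative eigenvalues of its Hessian along the sphere. Let $\mathcal N_k(B)$ be the number of solutions of index $k$ with $E\in B$. We shall see that its mean has a continuous density, and we write

$$
\overline{\mathcal N_k(B)}=\int_B\nu_k(E)\,dE,\qquad
\nu_{\ge k}=\sum_{j\ge k}\nu_j,\qquad \nu=\nu_{\ge0}.
$$

For $E\le E_{th}=-\sqrt{2(p-1)/p}$, define $x\ge2$, $\theta\ge0$, $\Omega$ and $\Delta$ by

$$
x=\frac{2E}{E_{th}}=2\cosh\theta,\qquad
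\Omega=\theta+\frac{e^{-2\theta}}2,\qquad
\Delta=\frac{x^2}4-\frac12-\Omega=\frac{\sinh2\theta}2-\theta,
\tag{2.2}
$$

and set

$$
\Sigma_k(E)=\frac12+\frac12\log(p-1)-E^2+\Omega-k\Delta .
\tag{2.3}
$$

This is formula (4.9) of [4]. Indeed the two saddle point values appearing there are $q_\pm=-\kappa e^{\mp\theta}$, with $\kappa=\sqrt{p(p-1)/2}$, and they satisfy $-pE+q_\pm=\kappa e^{\pm\theta}$.

**Theorem.** *For the model (2.1) there is a constant $C$, depending only on $p$, with the following property. Let $k\ge0$, $r=k+1$, $N\ge2r$ and $\varepsilon=(r/N)^{1/3}$. Then for every $E\le E_{th}$*

$$
\Sigma_k(E)-C|E|\,r\varepsilon\;\le\;\frac1N\log\nu_k(E)\;\le\;\frac1N\log\nu_{\ge k}(E)\;\le\;\Sigma_k(E)+C\,r\varepsilon .
\tag{2.4}
$$

*In particular, for fixed $k$ and $E\le E_{th}$, the annealed complexity of the stationary points of index $k$ is $\Sigma_k(E)$, and that of all the stationary points is $\Sigma_0(E)$.*

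From now on $C$, which may change from line to line, and the constants in $O(\cdot)$ depend only on $p$. We shall use freely that $\varepsilon\le2^{-1/3}$ and that $r+\log N\le CN\varepsilon$.

The first step is the standard reduction to a random matrix [5, 6]. Let $M_m$ be the symmetric $m\times m$ matrix whose entries are independent centred Gaussian variables, of variance $1/N$ above the diagonal and $2/N$ on it. Its eigenvalues $\lambda_1>\dots>\lambda_m$ have the density [14, section 2.5]

$$
\frac1{z_1\cdots z_m}\prod_{i<j}(\lambda_i-\lambda_j)\;e^{-N|\lambda|^2/4},
\qquad z_j=\sqrt2\,\Big(\frac2N\Big)^{j/2}\Gamma(j/2).
\tag{2.5}
$$

By Stirling's formula,

$$
\log z_j=\frac j2\log\frac{j}{eN}+O(\log N)=-\frac N2+O(N\varepsilon),\qquad N-r\le j\le N .
\tag{2.6}
$$

The Kac-Rice formula ([15, chapters 11 and 12]; in this form, [5, Lemma 3.1]) applies to a centred Gaussian polynomial $f$ on the unit sphere whose gradient and Hessian have a nondegenerate joint law at each point. It states that the mean number of stationary points with index $k$ and value in a Borel set $B$ is

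$$
\int ds\;\varphi_s(0)\;\overline{\,|\det\nabla^2f(s)|\;\mathbf 1\{\text{index}=k,\ f(s)\in B\}\,},
$$

where $\varphi_s$ is the density of $\nabla f(s)$ and the average is conditioned on $\nabla f(s)=0$.

Take $f(s)=H(\sqrt N s)/N$, whose covariance is $(s\cdot s')^p/(2N)$. By rotation invariance it is enough to work at the north pole. Write $s=(\xi,s_N)$. The binomial expansion of the covariance shows that

$$
f=E\,s_N^p+(\gamma\cdot\xi)\,s_N^{p-1}-\frac\kappa2\,(\xi\cdot M_{N-1}\,\xi)\,s_N^{p-2}+(\text{higher orders in }\xi),
$$

where $E$, the components of $\gamma$ and $M_{N-1}$ are independent, $E$ has variance $1/(2N)$ and each $\gamma_i$ has variance $p/(2N)$. Putting $s_N=\sqrt{1-|\xi|^2}$, we find at the pole the value $E$, the gradient $\gamma$ and the Hessian $-pE-\kappa M_{N-1}=\kappa(x-M_{N-1})$.

We now multiply the area $2\pi^{N/2}/\Gamma(N/2)$ of the sphere, the density $(N/\pi p)^{(N-1)/2}$ of $\gamma$ at zero, the density $\sqrt{N/\pi}\,e^{-NE^2}$ of $E$ and the factor $\kappa^{N-1}$. The result is

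$$
\nu_k(E)=\frac4{z_N}(p-1)^{\frac{N-1}2}e^{-NE^2}F_k,
\qquad
F_k=\overline{\,|\det(x-M_{N-1})|\;\mathbf 1\{\text{exactly }k\text{ of the }\lambda_i\text{ exceed }x\}\,}.
\tag{2.7}
$$

Put $F_{\ge k}=\sum_{j\ge k}F_j$. By (2.3), (2.6), (2.7) and $2\le x\le2|E|$, the Theorem follows from

$$
e^{N(\Omega-k\Delta-Cx\,r\varepsilon)}\le F_k\le F_{\ge k}\le e^{N(\Omega-k\Delta+C r\varepsilon)} .
\tag{2.8}
$$

The next two sections prove (2.8).

## 3. The determinant of the Hessian.

Let $m=N-r$ and $D(y)=\det(y-M_m)$, and write $A>0$ when the matrix $A$ is positive definite. We show that for all $t_1,\dots,t_r\ge0$

$$
\overline{\,\mathbf 1\{x-M_m>0\}\prod_{i=1}^rD(x+t_i)\,}\;\ge\;x^{-r^2}e^{rN\Omega},
\tag{3.1}
$$

$$
\overline{\,\prod_{i=1}^r|D(x+t_i)|\,}\;\le\;e^{rN(\Omega+C\varepsilon)+N\sum_it_i}.
\tag{3.2}
$$

We begin with (3.1). It is classical that the mean characteristic polynomial of the GOE obeys the Hermite recurrence. On positive definite matrices the recurrence survives as an inequality. Set

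$$
A_j=x-M_j,\qquad u_j=\overline{\det A_j\;\mathbf 1\{A_j>0\}},\qquad u_0=1 .
$$

Build $A_{j+1}$ by bordering $A_j$ with an independent column $b$ and a corner entry $c$, so that

$$
\det A_{j+1}=c\det A_j-b\cdot\operatorname{adj}(A_j)\,b .
$$

The average over $b$ and $c$ is $x\det A_j-N^{-1}\sum_{i\le j}\det A_j^{(i)}$, where $A_j^{(i)}$ is $A_j$ without its $i$-th row and column. By Sylvester's criterion, $A_{j+1}>0$ exactly when $A_j>0$ and $\det A_{j+1}>0$. Moreover $A_j>0$ implies $A_j^{(i)}>0$, and $A_j^{(i)}$ has the law of $A_{j-1}$. Hence $u_1\ge x$ and

$$
u_{j+1}\;\ge\;\overline{\det A_{j+1}\;\mathbf 1\{A_j>0\}}\;\ge\;x\,u_j-\frac jN\,u_{j-1}.
\tag{3.3}
$$

For $0\le\tau\le1$ let $\rho(\tau)$ be the larger root of $\rho=x-\tau/\rho$. It decreases from $\rho(0)=x$ to $\rho(1)=e^\theta$. If $u_j\ge\rho(\frac{j-1}N)\,u_{j-1}$, then $u_{j-1}\le u_j/\rho(\frac jN)$, and (3.3) gives $u_{j+1}\ge\rho(\frac jN)\,u_j$. By induction this holds for all $j<N$, and therefore

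$$
\log u_m\ge\sum_{j=0}^{m-1}\log\rho\Big(\frac jN\Big)\ge N\int_0^1\log\rho\;d\tau-r\log x .
$$

Integrating by parts with $\tau=\rho(x-\rho)$, we get

$$
\int_0^1\log\rho\;d\tau=\theta+\int_{e^\theta}^x(x-\rho)\,d\rho=\Omega .
$$

Thus $u_m\ge x^{-r}e^{N\Omega}$. When $x-M_m>0$ we have $D(x+t_i)\ge D(x)>0$. By Jensen's inequality the left side of (3.1) is then at least $u_m^r$, which proves (3.1).

For (3.2) we use the monic Hermite polynomials $P_j$, scaled so that

$$
\sum_{j\ge0}P_j(y)\frac{(N\zeta)^j}{j!}=e^{N(y\zeta-\zeta^2/2)},
\qquad P_j''-NyP_j'+NjP_j=0
\tag{3.4}
$$

(see [16, section 5.5]). The zeros $h_1>\dots>h_m$ of $P_m$ are real and simple. They lie in $(-2,2)$, because they are the eigenvalues of the tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{j/N}<1$, $1\le j<m$. At a zero, the differential equation becomes Stieltjes' equilibrium condition [16, section 6.7]

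$$
\sum_{j\ne i}\frac1{h_i-h_j}=\frac{P_m''(h_i)}{2P_m'(h_i)}=\frac N2\,h_i .
\tag{3.5}
$$

As in [17, 18], we compare the eigenvalues of $M_m$ with these zeros. Put $\lambda=h+v$ and $w_{ij}=(v_i-v_j)/(h_i-h_j)$. Then $\lambda_i-\lambda_j=(h_i-h_j)(1+w_{ij})$, while (3.5) gives $\frac N2\,h\cdot v=\sum_{i<j}w_{ij}$. By (2.5), the density of $v$ on $\mathbb R^m$ is proportional to

$$
G(v)\,e^{-N|v|^2/4},\qquad G(v)=\prod_{i<j}(1+w_{ij})_+\,e^{-w_{ij}},
$$

where the positive parts enforce the ordering. The function $(1+w)_+e^{-w}$ does not increase as $w$ moves away from $0$ in either direction. So $G(av)\le G(v)$ for $a\ge1$. With $a=(1-\varepsilon)^{-1/2}$, a change of scale gives

$$
\int G(v)\,e^{-(1-\varepsilon)N|v|^2/4}\,dv=a^m\int G(av)\,e^{-N|v|^2/4}\,dv\le a^m\int G(v)\,e^{-N|v|^2/4}\,dv,
$$

that is

$$
\overline{\,e^{\varepsilon N|v|^2/4}\,}\le(1-\varepsilon)^{-m/2}\le e^{CN\varepsilon}.
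\tag{3.6}
$$

This is an instance of a known principle: a strongly log-concave law stays at least as close to its mode as the corresponding Gaussian. See [19] for its mean square form, and [20] for the log-concavity of (2.5).

Now let $y\ge2$. Since $y-h_i\ge0$ and $|v_i|\le\varepsilon+v_i^2/(4\varepsilon)$,

$$
|y-\lambda_i|\le(y+\varepsilon-h_i)+\frac{v_i^2}{4\varepsilon}\le(y+\varepsilon-h_i)\,e^{v_i^2/(4\varepsilon^2)} .
$$

Taking the product over $i$,

$$
|D(y)|\le P_m(y+\varepsilon)\;e^{|v|^2/(4\varepsilon^2)}.
\tag{3.7}
$$

To bound $P_m$ we apply Cauchy's estimate to (3.4) on the circle $|\zeta|=e^{-\theta}\le1$. On this circle $\operatorname{Re}(y\zeta-\zeta^2/2)=y\operatorname{Re}\zeta-(\operatorname{Re}\zeta)^2+e^{-2\theta}/2$, which for $y\ge2$ is largest at $\zeta=e^{-\theta}$. Hence, for $t\ge0$,

$$
P_m(x+t)\le\frac{m!}{N^m}\,e^{m\theta}\,e^{N(1+e^{-2\theta}/2+te^{-\theta})}\le e^{N(\Omega+t+C\varepsilon)},
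\tag{3.8}
$$

where we used $m\le N$ and $m!\,e^N/N^m\le e^{r+1}\sqrt N$.

Multiply the $r$ inequalities (3.7) with $y=x+t_i$, and insert (3.8). Since $r/\varepsilon^2=\varepsilon N$, the random factor is exactly the one averaged in (3.6). This proves (3.2).

## 4. Unstable directions and number of the saddles.

We now single out the $k$ largest eigenvalues of $M_{N-1}$ in the density (2.5). The same device is used for one eigenvalue in [8, 21] and for several in [5, Appendix A]. Call these eigenvalues $x+t_1>\dots>x+t_k>x$, and put $t_r=0$. The other $N-1-k=m$ eigenvalues carry the weight of $M_m$. Their interaction with $x+t_i$ is $|D(x+t_i)|$, and $|\det(x-M_{N-1})|=t_1\cdots t_k\,|D(x+t_r)|$. Therefore

$$
F_k=\int W(t)\;\overline{\,\mathbf 1\{x-M_m>0\}\prod_{i=1}^rD(x+t_i)\,}\;dt,
\qquad
F_{\ge k}\le\int W(t)\;\overline{\,\prod_{i=1}^r|D(x+t_i)|\,}\;dt,
\tag{4.1}
$$

where the integrals run over $t_1>\dots>t_k>0$ and

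$$
W(t)=\frac1{z_{m+1}\cdots z_{N-1}}\prod_{1\le i<j\le r}(t_i-t_j)\prod_{i=1}^ke^{-N(x+t_i)^2/4}.
$$

In the second relation of (4.1) we have dropped the condition that the other eigenvalues lie below $x+t_k$. For $k=0$ there is no integral and $W=1$.

By (2.6) and the identity $x^2/4-1/2=\Omega+\Delta$,

$$
W(t)=e^{-kN(\Omega+\Delta)+O(rN\varepsilon)}\,V(t),\qquad
V(t)=\prod_{1\le i<j\le r}(t_i-t_j)\prod_{i=1}^ke^{-Nxt_i/2-Nt_i^2/4}.
\tag{4.2}
$$

The result can already be read off. The $k+1$ determinants contribute $e^{(k+1)N\Omega}$, the weight contributes $e^{-kN(\Omega+\Delta)}$, and their product is $e^{N(\Omega-k\Delta)}$. It remains to check that the integral over $t$ affects only the error term.

For the upper bound, the factor $e^{N\sum t_i}$ in (3.2) is absorbed by $e^{-Nx\sum t_i/2}$, because $x\ge2$. Using also $t_i-t_j\le e^{t_i}$, we get

$$
\int V(t)\,e^{N\sum_it_i}\,dt\le\Big(\int_{\mathbb R}e^{kt-Nt^2/4}\,dt\Big)^k=\Big(\sqrt{4\pi/N}\;e^{k^2/N}\Big)^k\le e^{CrN\varepsilon}.
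\tag{4.3}
$$

For the lower bound we keep only the box $2(r-i)-1\le Nt_i\le2(r-i)$, $i=1,\dots,k$, of volume $N^{-k}$. In it $t_i\le2r/N\le1$ and $t_i-t_j\ge(j-i)/N$. So for each $i\le k$

$$
\prod_{j>i}(t_i-t_j)\ge\frac{(r-i)!}{N^{r-i}}\ge\frac{r!}{N^r}\ge\Big(\frac{\varepsilon^3}e\Big)^r,
\qquad
\frac{Nxt_i}2+\frac{Nt_i^2}4\le2rx .
$$

Since $r\log(e/\varepsilon^3)=N\varepsilon^3\log(e/\varepsilon^3)\le CN\varepsilon$, it follows that

$$
\int V(t)\,dt\ge\Big[\frac1N\Big(\frac{\varepsilon^3}e\Big)^re^{-2rx}\Big]^k\ge e^{-Cx\,rN\varepsilon}.
\tag{4.4}
$$

Inserting (4.2) in (4.1), we obtain the upper bound in (2.8) from (3.2) and (4.3). The lower bound follows from (3.1), (4.4) and $x^{-r^2}\ge e^{-x\,rN\varepsilon}$. The Theorem is proved. ∎

The other conclusions of [4] on the mean numbers are now immediate. By (2.2), $\Delta$ is positive for $\theta>0$ and zero for $\theta=0$. Hence

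$$
\Sigma_0(E)>\Sigma_1(E)>\Sigma_2(E)>\cdots\quad\text{for }E<E_{th},
\qquad
\Sigma_k(E_{th})=\frac12\log(p-1)-\frac{p-2}p\quad\text{for all }k .
\tag{4.5}
$$

Omitting the modulus of the determinant replaces $\nu$ by $\nu_{\rm sign}=\sum_k(-1)^k\nu_k$. We have $0\le\nu-\nu_{\rm sign}\le2\nu_{\ge1}$ and $\nu-\nu_0=\nu_{\ge1}$. At fixed $E<E_{th}$, the cases $k=0$ and $k=1$ of (2.4) thus give

$$
\Big|\frac{\nu_{\rm sign}}{\nu}-1\Big|+\Big|\frac{\nu_0}{\nu}-1\Big|\le e^{-N\Delta+o(N)} .
\tag{4.6}
$$

So the signed count, the total count and the count of the minima agree in the mean, up to an exponentially small relative error.

The index may also grow with $N$. If $1\le k=o(N)$ then $\varepsilon\to0$, and at fixed $E\le E_{th}$ the Theorem gives

$$
\frac1{kN}\log\frac{\nu_k(E)}{\nu(E)}\longrightarrow-\Delta .
\tag{4.7}
$$

To leading exponential order, this justifies the assumption of [4] that $k$ negative eigenvalues can be treated as independent whenever $k$ is small compared with $N$.

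Finally, one can pass from densities to numbers. By (2.2) and (2.3),

$$
\Sigma_k(E)=\frac12\log(p-1)-\frac{p-2}{2(p-1)}E^2-(k+1)\Delta .
$$

This function is continuous and increasing on $(-\infty,E_{th}]$, and tends to $-\infty$ quadratically as $E\to-\infty$. Integrating (2.4) at fixed $k$, we get $N^{-1}\log\overline{\mathcal N_k(B)}\to\Sigma_k(\sup B)$ for every interval $B\subset(-\infty,E_{th}]$ of positive length, bounded or not.

## 5. Conclusions.

For the model (2.1) and $E\le E_{th}$, all the annealed complexities $\Sigma_k$ follow from two facts valid at finite $N$. The mean determinant restricted to positive definite matrices satisfies the Hermite recurrence as an inequality, (3.3). The mean square displacement of the eigenvalues from the Hermite zeros has exponential moments no larger than Gaussian ones, (3.6). The first fact builds the condition on the index into the lower bound, so the edge of the random spectrum never has to be located. The second controls the modulus of the determinant for every configuration, so no exceptional event has to be removed.

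For the same reasons the threshold energy, the sum over all higher indices and the indices $k=o(N)$ need no separate treatment. The two values $q_\pm$ of the replica computation also keep a simple meaning: up to the factor $-\kappa$, they are the characteristic roots $e^{\mp\theta}$ of the recurrence (3.3) at $j=N$.
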